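# On the Price of Width in Random Features Models Trained with SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor adding features can increase the excess risk of random features (RF) regression trained by one pass of averaged stochastic gradient descent (SGD). Let $R_m$ be the excess risk at width $m$ after $n$ steps of size $\gamma$, and let $T=\gamma n$. For all bounded features, every data distribution with square-integrable labels, and all $M\ge m$, we prove for large $T$ that
$$R_M\lesssim\Big(1+\frac Tm\big(1+\gamma(\log\log T)^2\big)\Big)R_m .$$
The bound is optimal up to a constant for every $m\ge T$. In particular, for a fixed step-size, the largest possible ascent beyond the interpolation threshold $m=n$ has order exactly $(\log\log n)^2$. Below width $T$, the factor $T/m$ is attained by a double descent peak that occurs on noiseless data and lies in the bias.

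## 1 Introduction

The test error of minimum-norm RF regression [4] diverges when the width $m$ approaches the sample size $n$, and then descends again [2, 3]. Liu, Suykens and Cevher [1] investigated this phenomenon for one-pass averaged SGD. They proved a decreasing upper bound on the bias and a unimodal upper bound on the variance, which changes regime at $m=n$.

An upper bound at each width does not determine how the risks at two widths compare. This suggests the following question.

> *With the data distribution, the sample size and the step-sizes fixed, how much worse can SGD become when the model is widened?*

A comparison valid on every problem cannot rely on a convergence rate, since the narrow model may be far more accurate than any general bound predicts. We compare the two runs directly and obtain three results.

First, widening from $m$ to any larger width multiplies the risk by at most about $1+T/m$, up to a factor $(\log\log T)^2$. Here $T$ is the sum of the step-sizes. No source, capacity, fourth moment or well-specification condition is needed, and the labels may be noiseless.

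Second, the iterated logarithm is necessary. We construct a problem with isotropic sub-Gaussian inputs and linear features for which $R_{2n}/R_n$ has order $(\log\log n)^2$. The statement that a wider over-parameterized model is never worse by more than a constant is therefore false, and it fails by exactly this factor.

Third, one-pass SGD can have a tall double descent peak at widths far below $T$. The risk can rise by a factor $T/m$ between widths $m$ and $2m$, and fall by the same factor at width $4m$. The example has no label noise, so the bias is not monotone in the width.

## 2 Related work and problem setting

**Notation:** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for other Hilbert space norms and for operator norms. The constants $c,C,T_0$, and those implicit in $\lesssim,\gtrsim,\asymp$, are absolute. The vector $\mathbf 1_i$ is the $i$-th coordinate vector.

### 2.1 Related work

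**Monotonicity in the width:** Optimally tuned ridge regression improves with model size in an isotropic model [5]. Simon et al. [6] obtain this for general RF models from a risk estimate based on a Gaussian universality ansatz. Finite width also shifts the mean ridge predictor [7], and Kim [8] computes inverse-width corrections to the ridge risk for a fixed training set. Chen et al. [9] design multiple descent curves for least squares using coordinates with different distributions. Kuzborskij et al. [10] link double descent under gradient descent to the smallest positive eigenvalue, which also drives our Theorem 3.

**Risk bounds for SGD:** Upper bounds for RF models appear in [1, 11]. Sharp dependence on width is known for Gaussian sketches with power-law spectra [12, 13]. In that model, Wen et al. [14] identify a regime of population gradient descent in which the wider model wins with high probability. Zou et al. [15] give upper and lower bounds for a fixed feature map under fourth moment conditions. Wu et al. [16] compare different algorithms instance by instance, for a fixed feature map with independent sub-Gaussian whitened coordinates and bounded signal-to-noise ratio. We know of no earlier distribution-free multiplicative comparison of SGD across widths.

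### 2.2 Problem setting

**RF least squares regression:** Let $(x_t,y_t)_{t\le n}$ be independent samples from $\rho$, and let $f_\rho(x)=\mathbb E[y\mid x]$. Independently, draw i.i.d. parameters $\omega_1,\dots,\omega_m$. Given a function $\psi$ with values in a Euclidean space, set
$$\varphi(x)=m^{-1/2}\big(\psi(\omega_1,x),\dots,\psi(\omega_m,x)\big).$$
The model of [1] has $\psi(\omega,x)=\sigma(\omega^\top x/\sqrt d)$ with Gaussian $\omega$.

**SGD with averaging:** Given deterministic step-sizes $\gamma_t>0$, put $\theta_0=0$, $f_t=\langle\theta_t,\varphi(\cdot)\rangle$, and
$$\theta_t=\theta_{t-1}+\gamma_t\big(y_t-f_{t-1}(x_t)\big)\varphi(x_t).$$
Define
$$T=\sum_{t=1}^n\gamma_t,\qquad \bar f=\frac1T\sum_{t=1}^n\gamma_tf_{t-1},\qquad R_m=\mathbb E\|\bar f-f_\rho\|^2_{L^2(\rho_X)} .$$
For constant step-sizes this is the averaged estimator of [1]. The expectation covers both the features and the sample. We measure the risk from $f_\rho$ because the best predictor in the span of the features changes with $m$. Throughout,
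$$\gamma=\max_t\gamma_t,\qquad \Lambda=\big(\log\log(T+16)\big)^2 .$$

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** $\mathbb Ey^2<\infty$, $|\psi(\omega,x)|\le1$ for all $\omega,x$, and $\gamma\le1$.

**Remark:** Bounded features are standard [11]. They include sigmoid and tanh features, and the cosine–sine features in the experiments of [1]. A *problem* means a data distribution and a feature distribution satisfying Assumption 1.

### 3.2 Properties of coupled recursions

For $0\le k\le t\le n$ and $\lambda\in[0,1]$, let
$$\pi_{k,t}(\lambda)=\prod_{j=k+1}^t(1-\gamma_j\lambda),\qquad w_k(\lambda)=\sum_{t=k+1}^n\gamma_t\pi_{k,t-1}(\lambda).$$
The following deterministic lemma concerns one gradient descent driven by the residual of another.

**Lemma 1.** Let $\Sigma$ and $\mathcal K$ be finite-rank positive semi-definite contractions on two Hilbert spaces, and let $L$ be a bounded operator from the second space to the first. Suppose that $\gamma\le1$, $a_0=0$ and
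$$a_t=(I-\gamma_t\Sigma)a_{t-1}+\gamma_tL\,\pi_{0,t-1}(\mathcal K)v .$$
Write $\mathcal D(a)=\sum_{t=1}^n\gamma_t\|\Sigma^{1/2}a_{t-1}\|^2$. Then
$$\Big\|\Sigma^{1/2}\sum_{t=1}^n\gamma_ta_{t-1}\Big\|^2\lesssim T\|L\|^2\|w_0(\mathcal K)v\|^2,\qquad \mathcal D(a)\lesssim\Lambda\|L\|^2\|w_0(\mathcal K)v\|^2 .$$

### 3.3 Results for risk ratios

**Theorem 1 (Upper bound).** For every problem, every step-size schedule and all $1\le m<M$,
$$R_M\le\Big(1+C\sqrt{\delta\,T(1+\gamma\Lambda)}\Big)^2R_m,\qquad \delta=\frac{M-m}{m(M-1)}\le\frac1m .$$

**Remark:**

*i*) For $m\ge T$, the factor is an absolute constant if either $\gamma\le1/\Lambda$ or $M\le(1+1/\Lambda)m$.

*ii*) The proof conditions on the $M$ features. It therefore also compares any fixed bounded dictionary with a uniformly random subset of it.

*iii*) The SGD runs in Figure 2(a) of [1], which peak at the interpolation threshold, start near the minimum-norm solution. That starting point depends on the training set, so Theorem 1 does not apply to them.

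**Theorem 2 (The iterated logarithm is necessary).** Let $\gamma_t\equiv\gamma\le1$, $T\ge T_0$ and $T\le m\le T\log T$. There is a noiseless problem such that
$$R_{2m}\gtrsim\frac{\gamma T\Lambda}{m}\,R_m>0 .$$

**Remark:** The inputs have dimension $(1+o(1))T$ and covariance $I/3$, and they are sub-Gaussian with an absolute constant. The target and the features are linear. A fourth moment condition on the data therefore does not remove $\Lambda$.

**Theorem 3 (Double descent in the bias).** Let $\gamma_t\equiv\gamma\le1$, $T\ge T_0$ and $C\log T\le m\le T$. There is a noiseless problem with $\|f_\rho\|=1$ such that
$$R_m\lesssim(m/T)^2,\qquad R_{2m}\gtrsim m/T,\qquad R_M\lesssim(m/T)^2\quad\text{for all }M\ge4m .$$

**Remark:** The target lies in the span of the features outside an event of exponentially small probability. The peak comes from optimization error.

**Corollary 1 (The price of width).** Let $\gamma_t\equiv\gamma\le1$ and $T\ge T_0$. Let $\mathcal A(m)$ be the supremum of $R_M/R_m$ over $M\ge m$ and over all problems with $R_m>0$. Then
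$$\mathcal A(m)\asymp1+\frac{\gamma T\Lambda}{m}\quad(m\ge T),\qquad\quad \frac Tm\lesssim\mathcal A(m)\lesssim\frac Tm(1+\gamma\Lambda)\quad(C\log T\le m\le T).$$
For fixed $\gamma$, the quantity $\mathcal A(n)$ has order $(\log\log n)^2$ as $n\to\infty$.

*Proof.* Combine Theorems 1–3 with $\mathcal A(m)\ge1$. This last bound suffices for $m>T\log T$, where $T\Lambda/m\lesssim1$. ∎

The examples use discrete feature distributions. Appendix E realizes them with Gaussian weights and a specially constructed Lipschitz activation.

## 4 Proof outline and discussion

### 4.1 Proof outline

**Upper bound:** We regard the narrow model as a random subset of the wide one and train all subsets on the same sample. The difference between the wide iterate and the mean narrow iterate follows an SGD recursion driven by the narrow residual, with squared gain at most $\delta$. The labels cancel from this recursion. The narrow residual is an orthogonal sum of decaying innovations, and Lemma 1 bounds the response to each innovation by that innovation's own contribution to $R_m$.

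**Lower bound:** Lemma 1 loses $\Lambda$ by truncating an operator to its triangular part across $\log T$ time scales. We build features that carry out this truncation on a discrete Hilbert transform. Finite width produces a systematic drift proportional to $1/M$, and we tune the target to cancel it at $M=m$. At $M=2m$ a transient error remains. A further block of features converts the gradient noise caused by this transient into test error.

### 4.2 Discussion on techniques

Splitting SGD into a mean recursion and a martingale follows [17–19], as does the analysis in [1]. That analysis also replaces the feature covariance by its expectation. Here the reference operator is the actual covariance of the wider model.

The logarithmic cost of triangular truncation is the classical Rademacher–Menshov phenomenon; see [20]. An iterated logarithm of the same origin appears in the sharp perturbation bound of Aleksandrov and Peller [21] for the operator absolute value. The drift used in Theorem 2 is akin to the finite-width shift in [7].

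## 5 Conclusion

For constant step-size averaged SGD, we determined the worst-case cost of widening at every width $m\ge\gamma n$. For $\log T\lesssim m\le T$, our bounds differ by the factor $1+\gamma\Lambda$. The threshold $T_0$ is very large, so Theorem 2 rules out a universal constant without predicting a visible effect at practical sample sizes. Unbounded activations, multiple passes, and uniform averaging with decaying step-sizes are not covered.

## References

1. F. Liu, J. A. K. Suykens, V. Cevher. On the double descent of random features models trained with SGD. NeurIPS, 2022.
2. M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.
3. S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. Comm. Pure Appl. Math., 2022.
4. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
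5. P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. ICLR, 2021.
6. J. B. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning. ICLR, 2024.
7. A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.
8. T. Kim. Loop corrections in random feature models. arXiv:2604.12827.
9. L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS, 2021.
10. I. Kuzborskij, C. Szepesvári, O. Rivasplata, A. Rannen-Triki, R. Pascanu. On the role of optimization in double descent. NeurIPS, 2021.
11. L. Carratino, A. Rudi, L. Rosasco. Learning with SGD and random features. NeurIPS, 2018.
12. L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression. NeurIPS, 2024.
13. E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS, 2024.
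14. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
15. D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.
16. J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu. Risk comparisons in linear regression. COLT, 2026; arXiv:2509.17251.
17. B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
18. F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
19. A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Ann. Statist., 2016.
20. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
21. A. Aleksandrov, V. Peller. Estimates of operator moduli of continuity. J. Funct. Anal., 2011.
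22. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009.

---

Appendix A proves Lemma 1. Appendices B–D prove Theorems 1–3. Appendix E treats Gaussian weights.

## A Proof of Lemma 1

Assume $\|L\|\le1$ by scaling. Put $\Gamma_s=\sum_{j>s}\gamma_j$ and $\tau(\lambda)=\min(T,1/\lambda)$. Telescoping gives $\lambda w_s=1-\pi_{s,n}$. Together with $0\le\pi_{s,n}\le e^{-\lambda\Gamma_s}$, this yields
$$w_s\le\tau,\qquad w_0\ge\tau/2. \tag{1}$$

**The first bound.** Let $b_s=L\sum_{t\le s}\gamma_t\pi_{0,t-1}(\mathcal K)v$. All the polynomials are nonnegative on $[0,1]$, so $\|b_s\|\le\|w_0(\mathcal K)v\|$. Summation by parts gives
$$\sum_t\gamma_ta_{t-1}=\sum_{s=1}^{n-1}w_s(\Sigma)(b_s-b_{s-1})=\sum_{s=1}^{n-1}\gamma_{s+1}\pi_{s+1,n}(\Sigma)b_s .$$
The claim follows from $\sqrt\lambda\,\pi_{s+1,n}(\lambda)\le e\,\Gamma_s^{-1/2}$ and $\sum_s(\Gamma_s-\Gamma_{s+1})\Gamma_s^{-1/2}\le2\sqrt T$.

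**An energy estimate.** If $z_t=(I-\gamma_t\Sigma)z_{t-1}+\gamma_tp_{t-1}$, then
$$\mathcal D(z)\le2\|z_0\|^2+2\sum_t\gamma_t\langle p_{t-1},\tau(\Sigma)p_{t-1}\rangle. \tag{2}$$
To see this, work along an eigenvector with eigenvalue $\mu$. The homogeneous solution has energy at most $\mu w_0(\mu)z_0^2\le z_0^2$. Since $\sum_{s<t}\gamma_s\pi_{s,t-1}(\mu)\le\tau(\mu)$, Cauchy–Schwarz bounds the square of the forced solution at time $t-1$ by
$$\tau(\mu)\sum_{s<t}\gamma_s\pi_{s,t-1}(\mu)p_{s-1}^2 .$$
Multiply by $\gamma_t\mu$, sum over $t$, and use $\mu w_s(\mu)\le1$.

**The second bound.** Let $\tau_j=2^{-j}T$ for $0\le j\le J=\lfloor\log_2\max(T,1)\rfloor$. Let $P_j$ and $Q_j$ be the spectral projections of $\Sigma$ and $\mathcal K$ onto $\{\lambda:\tau_j/2<\tau(\lambda)\le\tau_j\}$. Each family sums to the identity. Set $u_i=\tau_i\|Q_iv\|$. By (1), for every $h$,
$$\sum_iu_i^2\le16\|w_0(\mathcal K)v\|^2,\qquad \sum_t\gamma_t\|\pi_{0,t-1}(\mathcal K)h\|^2\le\sum_i\tau_i\|Q_ih\|^2. \tag{3}$$

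Fix $j$. Write $P_ja=a'+a''$, where $a'$ is the response to $Q_{\le j}v$ and $a''$ is the response to $Q_{>j}v$. By (2) and (3),
$$\mathcal D(a')\le2\sum_{i\le j}2^{i-j}u_i^2 .$$

For $a''$, put $g=\mathcal K^{-1}Q_{>0}v$, so that $\|Q_ig\|\le u_i$. Let $c_t=P_jL\pi_{0,t}(\mathcal K)Q_{>j}g$. The forcing term for $a''_t$ is $c_{t-1}-c_t$. Hence $z=a''+c$ satisfies the recursion in (2), with $z_0=c_0$ and $p_t=\Sigma c_t$. It follows that
$$\mathcal D(a'')\le2\mathcal D(z)+2\mathcal D(c)\le4\|c_0\|^2+6\mathcal D(c).$$
Since $\Sigma P_j\preceq(2/\tau_j)I$, (3) gives $\mathcal D(c)\le2\sum_{i>j}2^{j-i}u_i^2$. Summing over $j$, we obtain
$$\mathcal D(a)\lesssim\sum_iu_i^2+\Big\|\sum_{j<i}P_jLQ_i\,g\Big\|^2 .$$

Group the pairs $j<i$ by the most significant binary digit in which they differ. Each group contributes a direct sum of compressions of $L$, with one block for each common prefix, and so has norm at most one. There are $\lceil\log_2(J+1)\rceil\lesssim\sqrt\Lambda$ groups. Since $\|g\|^2\le\sum_iu_i^2$, (3) completes the proof. ∎

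## B Proof of Theorem 1

Condition on $\omega_1,\dots,\omega_M$. Let $\varphi$ and $\theta_t$ belong to the wide model, and let $\Sigma=\mathbb E_x[\varphi(x)\varphi(x)^\top]\preceq I$.

### B.1 Coupling the two widths

Let $S$ be a uniform $m$-element subset of $[M]$. Let $D_S$ multiply the feature blocks in $S$ by $M/m$ and the other blocks by zero, so that $\mathbb E_SD_S=I$. Define $\theta_0^S=0$, $f_t^S=\langle\theta_t^S,\varphi(\cdot)\rangle$ and
$$\theta_t^S=\theta_{t-1}^S+\gamma_t\big(y_t-f^S_{t-1}(x_t)\big)D_S\varphi(x_t).$$
The function $k_S(x,x')=\varphi(x)^\top D_S\varphi(x')$ is the kernel of the width-$m$ model with features in $S$. Thus $f_t^S$ is that model's SGD predictor.

Let $\mathcal G$ be the $L^2$ space of functions of $(S,x)$. For $g\in\mathcal G$, define
$$(\mathcal Kg)(S,x)=\mathbb E_{x'}[k_S(x,x')g(S,x')],\qquad U_xg=\mathbb E_S[g(S,x)(D_S-I)]\varphi(x),\qquad Lg=\mathbb E_xU_xg .$$
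The operator $\mathcal K$ has finite rank and satisfies $0\preceq\mathcal K\preceq I$.

For a unit vector $u$, we have $\langle u,D_S\varphi(x)\rangle=\frac Mm\sum_{i\in S}c_i$ with $\sum_ic_i^2\le1/M$. By the formula for sampling without replacement, its variance is at most
$$\frac{M^2}{m^2}\cdot\frac{m(M-m)}{M-1}\cdot\frac1M\sum_ic_i^2\le\delta .$$
Cauchy–Schwarz now gives
$$|U_xg|^2\le\delta\,\mathbb E_Sg(S,x)^2,\qquad\|L\|^2\le\delta. \tag{4}$$

### B.2 The narrow residual

Let $e_t(S,x)=f_t^S(x)-f_\rho(x)$. Put $v_0=e_0$ and $v_t=e_t-(I-\gamma_t\mathcal K)e_{t-1}$. Then $v_0$ is deterministic, and the other $v_t$ are square-integrable martingale differences for the sample filtration. Moreover, $e_t=\sum_{k\le t}\pi_{k,t}(\mathcal K)v_k$.

Let $r=\mathbb E\|T^{-1}\sum_t\gamma_te_{t-1}\|^2$, whose expectation over the features is $R_m$. Orthogonality gives
$$T^2r=\sum_{k=0}^{n-1}\mathbb E\|w_k(\mathcal K)v_k\|^2\ \ge\ \sum_{t=1}^n\gamma_t^2\,\mathbb E\|e_{t-1}\|^2. \tag{5}$$
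The inequality uses $w_k^2\ge\sum_{t>k}\gamma_t^2\pi_{k,t-1}^2$.

### B.3 The difference of the iterates

Set $d_t=\theta_t-\mathbb E_S\theta_t^S$ and $\varphi_t=\varphi(x_t)$. Subtracting the recursions and using $\mathbb E_SD_S=I$, we get
$$d_t=(I-\gamma_t\varphi_t\varphi_t^\top)d_{t-1}+\gamma_tU_{x_t}e_{t-1}.$$
Write $d_t=a_t+z_t$, where $a_0=z_0=0$ and
$$a_t=(I-\gamma_t\Sigma)a_{t-1}+\gamma_tLe_{t-1},\qquad z_t=(I-\gamma_t\Sigma)z_{t-1}+\xi_t .$$
Here
$$\xi_t=\gamma_t(\Sigma-\varphi_t\varphi_t^\top)(a_{t-1}+z_{t-1})+\gamma_t(U_{x_t}-L)e_{t-1}$$
is a martingale difference.

The sequence $a$ is a sum of deterministic linear responses to the $v_k$, and cross terms between different $k$ have mean zero. Apply Lemma 1 to each response, with the schedule $\gamma_{k+1},\dots,\gamma_n$. By (4) and (5),
$$\mathbb E\Big|\Sigma^{1/2}\sum_t\gamma_ta_{t-1}\Big|^2\lesssim\delta T^3r,\qquad\mathbb E\mathcal D(a)\lesssim\Lambda\delta T^2r. \tag{6}$$

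Let $\Xi=\sum_t\mathbb E|\xi_t|^2<\infty$. Since $|\varphi_t|\le1$, we have $\mathbb E(\Sigma-\varphi_t\varphi_t^\top)^2\preceq\Sigma-\Sigma^2$. For $\mu\in[0,1]$ we also have
$$2\gamma_t^2\mu(1-\mu)\pi_{k,t-1}(\mu)^2\le\pi_{k,t-1}(\mu)^2-\pi_{k,t}(\mu)^2 .$$
Expanding $z$ in the orthogonal increments $\xi_k$ and telescoping gives
$$\sum_t\gamma_t^2\,\mathbb E\langle z_{t-1},(\Sigma-\Sigma^2)z_{t-1}\rangle\le\Xi/2 .$$
Minkowski's inequality, together with (4) and (5), now yields
$$\sqrt\Xi\le\sqrt{\gamma\,\mathbb E\mathcal D(a)}+\sqrt{\Xi/2}+\sqrt{\delta T^2r}.$$
Thus $\Xi\lesssim(1+\gamma\Lambda)\delta T^2r$.

Finally, $\sum_t\gamma_tz_{t-1}=\sum_kw_k(\Sigma)\xi_k$ and $\mu w_k(\mu)^2\le T$. Combining this with (6), the average $\bar d=T^{-1}\sum_t\gamma_td_{t-1}$ satisfies
$$\mathbb E|\Sigma^{1/2}\bar d|^2\lesssim\delta T(1+\gamma\Lambda)r .$$
The error of the wide model is $\mathbb E_S[\bar f^S-f_\rho]+\langle\bar d,\varphi(\cdot)\rangle$. The first term has mean squared norm at most $r$ by Jensen's inequality. Apply Minkowski's inequality, square, and average over the features. ∎

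## C Proof of Theorem 2

In this appendix, $\tilde O(\cdot)$ hides factors $T^{o(1)}$, uniformly in $\gamma$ and $m$. We consider the two widths $M\in\{m,2m\}$.

### C.1 Construction

Set $\epsilon=T^{-1/10}$, $N=\lfloor\sqrt{\log T}\rfloor$ and $\ell=\lceil\epsilon^{-8}\rceil$. For $k\in[N]$, define
$$p_k=4^{-k}/N,\qquad\lambda_k=p_k/\ell,\qquad\mu_k=\lambda_k/2,\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_N).$$
Put $\alpha_M=\epsilon\ell/M$ and $\alpha=\alpha_m$. Then $p_k=T^{-o(1)}$, $\lambda_k=\epsilon^{8+o(1)}$ and $\alpha=\epsilon^{3+o(1)}$.

**A discrete Hilbert transform.** For $j,k\in[N]$, let
$$O_{jk}=\frac1{N\sin\big(\pi(j-k+\frac12)/N\big)},\qquad u_j=\sum_{k\le j}O_{jk}.$$
The matrix $O$ is orthogonal. Indeed,
$$(-1)^{j-k}O_{jk}=\frac1N\sum_{r=0}^{N-1}\exp\!\Big(\frac{2\pi \mathrm i}N\big(r-\tfrac{N-1}2\big)\big(j-k+\tfrac12\big)\Big)$$
is the matrix of inner products between two orthonormal Fourier bases. The inequality $\sin x\le x$ gives $u_j\ge\pi^{-1}\log j$, and hence
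$$|u|^2\gtrsim N\log^2N. \tag{7}$$

**Inputs.** The coordinates consist of a single index $o$, a set $G=[N]\times[\ell]$, a set $V$ of size $N$, and a set $H$ of size $\lceil T\rceil$. We regard $D$, $u$ and the columns $O_k$ as living on $V$. The matrices $P_o,P_G,\dots$ are coordinate projections.

To draw $x$, choose one of the three blocks $\{o\}$, $G$, $Z=V\cup H$ uniformly. Fill that block with independent signs and the other blocks with zeros. Thus $\mathbb Exx^\top=I/3$.

**Features.** Let $\psi(\omega,x)=\langle\omega,x\rangle$, where $\omega$ equals:

- $\mathbf 1_o$, with probability $1/8$;
- $\mathbf 1_h$ for a uniform $h\in H$, with probability $1/8$;
- $\epsilon\sqrt{p_k}\,\mathbf 1_o+s\,\mathbf 1_{(k,i)}+p_k^{-1/2}D^{1/2}O_k$, with probability $p_k$ for each $k$, where $i\in[\ell]$ and $s\in\{\pm1\}$ are independent and uniform;
- zero otherwise.

**Target.** Let $K=M^{-1}\sum_{i\le M}\omega_i\omega_i^\top$, whose mean does not depend on $M$. Set
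$$y=\langle\beta,x\rangle,\qquad\beta=(\mathbb EK)\mathbf 1_o-\alpha D^{1/2}u .$$
For large $T$ we have $|\psi|\le1$ and $|y|\le1$. In particular, $\operatorname{Tr}K\le3$.

### C.2 The feature covariance

Let $\hat p_k$ be the empirical frequency of type $k$, and $\hat\lambda_{ki}$ that of the cell $(k,i)$. Let $s_{ki}$ be the sum of the signs in this cell divided by $M$, and let $s_k=\sum_is_{ki}\mathbf 1_{(k,i)}$. In the coordinate order $o,G,V,H$,
$$K=\begin{pmatrix}\kappa&g^\top&b^\top\\ g&\Delta&B^\top\\ b&B&\hat D\end{pmatrix}\oplus\operatorname{diag}(\nu_h)_{h\in H}.$$
Here $\nu_h$ is the frequency of $\mathbf 1_h$, $\Delta=\operatorname{diag}(\hat\lambda_{ki})$, and
$$g=\epsilon\sum_k\sqrt{p_k}\,s_k,\quad b=\epsilon D^{1/2}O\hat p,\quad B=\sum_kp_k^{-1/2}D^{1/2}O_ks_k^\top,\quad\hat D=D^{1/2}O\operatorname{diag}(\hat p_k/p_k)O^\top D^{1/2}.$$

With probability at least $1-T^{-5}$, every type frequency is $1+\tilde O(\epsilon^5)$ times its mean, and for all $k,i$,
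$$\hat\lambda_{ki}=\lambda_k(1+\tilde O(\epsilon)),\qquad|s_k|^2=\frac{p_k}M(1+\tilde O(\epsilon)). \tag{8}$$
The frequency estimates are Chernoff bounds, since $M\lambda_k=\epsilon^{-2+o(1)}$. Given the cell counts, the $s_{ki}^2$ are independent, with means $\hat\lambda_{ki}/M$ and sub-exponential norms $\lesssim\lambda_k/M$. Bernstein's inequality then gives the last estimate.

Call this the *good event*. On it,
$$\kappa=\tfrac18+o(1),\quad|g|=\tilde O(\epsilon^6),\quad|b|=\tilde O(\epsilon^5),\quad\|B\|=\tilde O(\epsilon^9),\quad\|\hat D-D\|=\tilde O(\epsilon^{13}). \tag{9}$$
After the three diagonal blocks of the displayed matrix are normalized to identities, its off-diagonal blocks have norm $\tilde O(\epsilon)$. Its smallest eigenvalue is therefore at least $\epsilon^{8+o(1)}$.

### C.3 The mean trajectory

Let $\eta=\gamma/3$, so that $\eta K\preceq I$. Write $f_\rho(x)-f_t(x)=\langle e_t,x\rangle$. Then $e_0=\beta$ and
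$$e_t=(I-\eta K)e_{t-1}+\eta K\zeta_t,\qquad\zeta_t=(I-3x_tx_t^\top)e_{t-1}. \tag{10}$$
Given the features, the mean of $e_t$ is $e_t^\circ=(I-\eta K)^t\beta$, which vanishes on $H$. For a sequence $z$, write $\|z\|_*^2=\eta\sum_{t\ge0}|z_t|^2$.

**Lemma 2.** On the good event, the following hold.

(a) $\|P_oe^\circ\|_*^2\lesssim1$, $\ \|P_Ge^\circ\|_*^2\lesssim\epsilon\alpha/N$, and $\ |\eta\sum_{t<n}e_t^\circ|^2\lesssim Nm\alpha^2$.

(b) If $M=m$, then $\|P_Ve^\circ\|_*^2\lesssim N\alpha^2$. If $M=2m$, then
$$\eta\sum_{t<\lfloor n/2\rfloor}|P_Ve_t^\circ|^2\gtrsim N\alpha^2\log^2N .$$

(c) The sequence $(I-P_o)(I-\eta K)^tK\mathbf 1_o$ has $\|\cdot\|_*$-norm $\tilde O(\epsilon^5)$.

*Proof.* We work on the coordinates $o,G,V$. The *defect* of an approximation $\hat z_t$ to $(I-\eta K)^tz$ is
$$|z-\hat z_0|+\sum_{t\ge1}|\hat z_t-(I-\eta K)\hat z_{t-1}| .$$
By the lower bound on the smallest eigenvalue, the approximation error $r_t$ satisfies
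$$\|r\|_*\le\tilde O(\epsilon^{-4})\cdot\text{defect},\qquad\eta\sum_t|r_t|\le\tilde O(\epsilon^{-8})\cdot\text{defect}. \tag{11}$$

Put $q=K\mathbf 1_o=(\kappa,g,b)$. We have $\kappa/\mathbb E\kappa=1+\tilde O(\epsilon^5)$, $\mathbb Eg=0$ and $|b-\mathbb Eb|=\tilde O(\epsilon^{10})$. Hence
$$\frac\kappa{\mathbb E\kappa}\,\beta=q+z,\qquad z=(0,-g,-\alpha D^{1/2}u)+\tilde O(\epsilon^{10}).$$

*The fast part.* By (9), $Kq-\kappa q=K(0,g,b)=\tilde O(\epsilon^{10})$. The approximation $(1-\eta\kappa)^tq$ therefore has defect $\tilde O(\epsilon^{10})$. With (9) and (11), this proves (c).

*The slow part.* We approximate $(I-\eta K)^tz$ by $(o_t,g_t,v_t)$, where
$$g_t=-(I-\eta\Delta)^tg,\qquad o_t=-(g^\top g_t+b^\top v_t)/\kappa,$$
$$v_0=-\alpha D^{1/2}u,\qquad v_{t+1}=(I-\eta D)v_t+\eta F_t,\qquad F_t=\alpha_MD^{1/2}\sum_kO_k\lambda_k(1-\eta\lambda_k)^t .$$
Solving the last recursion gives
$$v_{t,j}=\sqrt{\mu_j}\Big[-\alpha u_j(1-\eta\mu_j)^t+\alpha_M\sum_kO_{jk}Y_t^{jk}\Big],\qquad Y_t^{jk}=\frac{\lambda_k\big[(1-\eta\mu_j)^t-(1-\eta\lambda_k)^t\big]}{\lambda_k-\mu_j}. \tag{12}$$
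Each ratio $\lambda_k/\mu_j$ is at least $2$ or at most $1/2$. Consequently $|g_t|$, $|v_t|$ and $|o_t|$ are bounded by $(1-\eta\mu_N)^t$ times $\tilde O(\epsilon^6)$, $\tilde O(\epsilon^7)$ and $\tilde O(\epsilon^{12})$, respectively.

The three components of the defect at step $t+1$ are
$$o_{t+1}-o_t,\qquad\eta(g\,o_t+B^\top v_t),\qquad\eta\big(b\,o_t+(\hat D-D)v_t\big)+\eta(F_t+Bg_t).$$
By (9), every term except $\eta(F_t+Bg_t)$ is at most $\eta\,\tilde O(\epsilon^{16})(1-\eta\mu_N)^t$. These terms sum to $\tilde O(\epsilon^8)$. For the remaining one,
$$F_t+Bg_t=\epsilon D^{1/2}\sum_kO_k\Big[\frac{p_k}M(1-\eta\lambda_k)^t-\sum_is_{ki}^2(1-\eta\hat\lambda_{ki})^t\Big].$$
Use (8) and the identity $\eta\sum_t|(1-\eta\lambda)^t-(1-\eta\hat\lambda)^t|=|1/\lambda-1/\hat\lambda|$. They give
$$\eta\sum_t|F_t+Bg_t|=\tilde O(\epsilon^5\cdot\epsilon^{10}\cdot\epsilon^{-7})=\tilde O(\epsilon^8).$$
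The total defect is thus $\tilde O(\epsilon^8)$. By (11),
$$\frac\kappa{\mathbb E\kappa}\,e_t^\circ=(1-\eta\kappa)^tq+(o_t,g_t,v_t)+r_t,\qquad\|r\|_*=\tilde O(\epsilon^4),\quad\eta\sum_t|r_t|=\tilde O(1). \tag{13}$$

For (a), (8) gives
$$\|(g_t)\|_*^2\le g^\top\Delta^{-1}g\lesssim\epsilon\alpha/N,\qquad\Big|\eta\sum_{t<n}g_t\Big|^2\le|\Delta^{-1}g|^2\lesssim Nm\alpha^2 .$$
The right sides are $\epsilon^{4+o(1)}$ and $\epsilon^{-4+o(1)}$. The other terms of (13) contribute $\tilde O(\epsilon^8)$ and $\tilde O(\epsilon^{-2})$, respectively. The bound on $P_oe^\circ$ is immediate from (13).

For (b), note that $\|(1-\eta\lambda)^t\|_*\le\lambda^{-1/2}$, and that $\lambda_k>\mu_j$ exactly when $k\le j$. Treating the two cases separately gives
$$\sqrt{\mu_j}\,\big\|Y^{jk}-1_{\{k\le j\}}(1-\eta\mu_j)^t\big\|_*\lesssim\min\Big(\sqrt{\mu_j/\lambda_k},\sqrt{\lambda_k/\mu_j}\Big)\lesssim2^{-|j-k|}.$$
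Since $|O_{jk}|\le1$ and $\alpha=\epsilon^{3+o(1)}$, equations (12) and (13) imply
$$\frac\kappa{\mathbb E\kappa}P_Ve_t^\circ=(\alpha_M-\alpha)D^{1/2}(I-\eta D)^tu+r'_t,\qquad\|r'\|_*\lesssim\alpha\sqrt N .$$
For $M=m$, the main term vanishes. For $M=2m$, its coefficient is $-\alpha/2$. Moreover, $\eta\sum_{t<\lfloor n/2\rfloor}\mu_j(1-\eta\mu_j)^{2t}\ge1/4$ for all $j$, because $T\mu_N\to\infty$. By (7), the main term dominates $r'$ and gives the stated lower bound. ∎

### C.4 Upper bound at width $m$

Condition on features in the good event. Let $r,r'$ range over the blocks $o,G,Z$. The fourth moments of independent signs give
$$\mathbb E[\zeta_t\zeta_t^\top\mid e_{t-1}]\preceq9\sum_r|P_re_{t-1}|^2P_r. \tag{14}$$
Let $E_r=\eta\sum_{t<n}\mathbb E|P_re_t|^2$. Expanding (10) in its martingale increments and using $9\eta\le3$, we obtain
$$E_r\le\|P_re^\circ\|_*^2+3\sum_{r'}W_{rr'}E_{r'},\qquad W_{rr'}=\eta\sum_{t\ge0}\|P_r(I-\eta K)^tKP_{r'}\|_F^2 .$$

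The matrix $W$ is symmetric. Since $\eta\sum_t(I-\eta K)^{2t}K^2\preceq K$, we have $W_{rr}\le\operatorname{Tr}(P_rK)\le1/6$. The coordinates $H$ decouple in $K$, so the same inequality gives $W_{ZG}\le\operatorname{Tr}\hat D=\tilde O(\epsilon^8)$. Lemma 2(c) gives $W_{Go}+W_{Zo}=\tilde O(\epsilon^{10})$.

Summing over $r$ first shows $\sum_rE_r\lesssim1$. It follows that $E_r\le2\|P_re^\circ\|_*^2+\tilde O(\epsilon^8)$. By Lemma 2,
$$E_o\lesssim1,\qquad E_G\lesssim\epsilon\alpha/N,\qquad E_Z\lesssim N\alpha^2 .$$

At either width, the risk given the features is exactly
$$\frac3{T^2}\Big(\Big|\eta\sum_{t<n}e_t^\circ\Big|^2+\eta^2\sum_{k=1}^{n-1}\mathbb E|A_k\zeta_k|^2\Big),\qquad A_k=I-(I-\eta K)^{n-k}. \tag{15}$$
We have $A_k^2\preceq I$ and $\operatorname{Tr}A_k^2\le\eta n\operatorname{Tr}K\le T$. By (14), the second term in the parentheses is at most a constant times
$$E_o+N\ell E_G+TE_Z\lesssim1+m\alpha^2+TN\alpha^2\lesssim Nm\alpha^2 .$$
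Lemma 2(a) gives the same bound for the first term.

For arbitrary features, $|\theta_t|\le|\theta_{t-1}|+\gamma|y_t|$, so $|\theta_t|\le T$. The complement of the good event therefore contributes $O(T^{-3})$. We conclude that
$$R_m\lesssim Nm\alpha^2/T^2. \tag{16}$$
Also $R_m>0$ by (15), because $\beta\ne0$ and $I-\eta K\succeq0$.

### C.5 Lower bound at width $2m$

For $h\in H$,
$$\mathbb E[\zeta_{k,h}^2\mid e_{k-1}]=3|P_Ze_{k-1}|^2-e_{k-1,h}^2\ge|P_Ve_{k-1}|^2 .$$
For $k\le n/2$, the vector $\mathbf 1_h$ is an eigenvector of $A_k$ with eigenvalue at least $1-e^{-\nu_hT/6}$. By (15), Jensen's inequality and Lemma 2(b), the risk on the good event is at least
$$\frac{c\,\gamma N\alpha^2\log^2N}{T^2}\sum_{h\in H}\big(1-e^{-\nu_hT/6}\big)^2 .$$

The variable $M\nu_h$ is binomial with mean $M/(8|H|)\ge1/8$. The Paley–Zygmund inequality gives $\mathbb P(\nu_h\ge1/(16|H|))\ge1/36$. The last sum therefore has expectation $\gtrsim T$, and restricting to the good event removes at most $|H|T^{-5}$. Thus
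$$R_{2m}\gtrsim\gamma N\alpha^2\log^2N/T .$$
Divide by (16) and use $\log^2N\asymp\Lambda$. ∎

## D Proof of Theorem 3

We use the following consequence of [22, Theorem 1.1]. A $k\times j$ matrix of independent signs with $k\ge1.1j$ has smallest singular value at least $c\sqrt k$, with probability at least $1-2e^{-ck}$.

**Construction.** Let $x$ be uniform on the disjoint union $\{a,b\}\cup X_1\cup X_2$, where $|X_1|=\lfloor m/2\rfloor$ and $|X_2|=m$. Let $p\asymp m$ be the number of points, and identify functions with vectors in $\mathbb R^p$. Set
$$f_\rho=\sqrt p\,\mathbf 1_a,\qquad y=f_\rho(x),\qquad\vartheta=\sqrt{m/T},\qquad v_1=\mathbf 1_a+\vartheta\mathbf 1_b,\qquad v_2=\mathbf 1_b .$$
A feature has type $0$, $1$ or $2$, each with probability $1/3$. Type $0$ is $\mathbf 1_a$. Type $i\in\{1,2\}$ is $\chi+sv_i$, where $\chi\in\{\pm1\}^{X_i}$ and $s$ consist of independent uniform signs.

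Let $\Phi$ be the $p\times M$ feature matrix, and let $\Phi_i$ consist of its $M_i$ columns of type $i$. The covariance is $\Sigma=\Phi^\top\Phi/(pM)$, and the kernel operator is $K=\Phi\Phi^\top/(pM)$.

**The spectrum.** Call type $i$ *tall* if the restriction of $\Phi_i$ to the rows $X_i$ is injective, with smallest singular value $\gtrsim\sqrt m$. Call it *wide* if the $(|X_i|+1)\times M_i$ matrix $Z_i$ of its signs $(\chi,s)$ satisfies $Z_iZ_i^\top\succeq cMI$.

Fix one of the widths in the theorem. With probability at least $1-Ce^{-cm}$, all $M_i$ are within ten percent of $M/3$, and the quoted result gives the middle two columns below.

| Width | Type 1 | Type 2 | Smallest positive singular value of $\Phi$ |
|---|---|---|---|
| $M=m$ | tall | tall | $\gtrsim\sqrt M$ |
| $M=2m$ | wide | tall | $\gtrsim\vartheta\sqrt M$ |
| $M\ge4m$ | wide | wide | $\gtrsim\sqrt M$ |

To check the last column, first keep only type $0$ and the wide types, and call the resulting matrix $\Phi'$. Then
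$$\Phi'\Phi'^\top\succeq cM\Big(\mathbf 1_a\mathbf 1_a^\top+\sum_{i\text{ wide}}(P_{X_i}+v_iv_i^\top)\Big),$$
and both sides have the same range. This proves the stated bounds for $\Phi'$.

Now append a tall type. Its columns have operator norm $\lesssim\sqrt m$ outside the rows $X_i$, and $\Phi'$ vanishes on those rows. Therefore $h=\Phi'\theta'+\Phi_i\theta''$ satisfies
$$|h|\ge c\sqrt m\,|\theta''|,\qquad|h|\ge|\Phi'\theta'|-C\sqrt m\,|\theta''| .$$
Taking $\theta'\perp\ker\Phi'$ shows that the bound survives up to a constant. Repeat this if there is a second tall type.

The smallest positive eigenvalue $\lambda_+$ of $\Sigma$ is thus $\gtrsim1/T$ at $M=2m$, and $\gtrsim1/m$ at the other widths.

**The upper bounds.** Let $\theta^*$ be the minimum-norm parameter representing $f_\rho$, so that $|\theta^*|^2\le1/\lambda_+$. The error $u_t=\theta_t-\theta^*$ lies in the range of $\Sigma$ and satisfies
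$$|u_t|^2\le|u_{t-1}|^2-\gamma\langle u_{t-1},\varphi(x_t)\rangle^2 .$$
Write $u_t=(I-\gamma\Sigma)u_{t-1}+\xi_t$, with martingale differences $\xi_t$. The last display gives $|u_n|\le|u_0|$ and $\sum_t\mathbb E|\xi_t|^2\le|u_0|^2$.

For the average $\bar u$, telescoping gives $T\Sigma\bar u=u_0-u_n+\sum_t\xi_t$. The risk given the features is therefore at most $9/(T\lambda_+)^2\lesssim(m/T)^2$.

For arbitrary features, $|\theta_t|\le T\sqrt p$. The exceptional event contributes $O(T^3e^{-cm})$, which is $O(T^{-2})$ when $m\ge C\log T$.

**The lower bound.** Let $M=2m$ and $h=K^+f_\rho$, where $K^+$ is the pseudoinverse. The mean of $f_\rho-\bar f$ is $T^{-1}w_0(K)f_\rho$. By Jensen's inequality, (1) and $\lambda_+\gtrsim1/T$, the risk given the features is $\gtrsim\|h\|^2_{L^2}/T^2$.

Read the equation $\Phi\Phi^\top h=pMf_\rho$ by rows.

- The rows $X_2$ give $\Phi_2^\top h=0$, since type $2$ is tall.
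- The rows $X_1\cup\{b\}$ then give $Z_1Z_1^\top(h|_{X_1},v_1^\top h)=0$. Since type $1$ is wide, $v_1^\top h=0$ and $\Phi_1^\top h=0$.
- The row $a$ gives $M_0h_a=p^{3/2}M$.

It follows that $|h_b|=h_a/\vartheta\ge p^{3/2}/\vartheta$. Hence $\|h\|_{L^2}^2\ge p^2/\vartheta^2\ge mT$, and $R_{2m}\gtrsim m/T$. ∎

## E Gaussian weights

**Proposition 1.** Consider either example above and any finite set of widths. The risks at these widths can be approximated arbitrarily well by a model $\psi(\omega,x)=\sigma(\omega x)$ with $x\in\mathbb R$, $\omega\sim\mathcal N(0,1)$ and a $1$-Lipschitz activation satisfying $|\sigma|\le1$.

*Proof.* Each example has finitely many inputs and finitely many possible features. Number the inputs $1,\dots,p$. Choose step functions $F_j:\mathbb R\to[-1,1]$ such that $(F_j(\omega))_{j\le p}$ has the law of a feature.

Move input $j$ to $x_j=Q^j$, where $Q$ is large. Define $\sigma_0(Q^j\omega)=F_j(\omega)$ for $Q^{-1/3}\le|\omega|\le Q^{1/3}$, and set $\sigma_0=0$ elsewhere. The ranges for different $j$ are disjoint. Let $\sigma$ be the convolution of $\sigma_0$ with the uniform density on $[-1,1]$. It is $1$-Lipschitz and bounded by one.

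For almost every $\omega$, we have $\sigma(\omega x_j)=F_j(\omega)$ for all $j$ once $Q$ is large enough. The risks converge by bounded convergence. ∎
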